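# Counting 4-Cycles and 3-Hop Paths without a Shuffler

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang and Yi count 4-cycles and 3-hop paths under shuffle differential privacy (DP) by estimating 2-star frequencies, and their variance is far below that of local randomized response. We ask how much of this gain is due to the shuffler. Consider graphs with $n$ nodes and maximum degree at most $d\ge\ln^7 n$, a constant $\varepsilon$, and $\delta\le n^{-2\ln n}$. We prove that the optimal mean squared error of one-round edge local DP is $\tilde\Theta(n^2d^{5/2}+nd^5)$ for 4-cycles and $\Theta(n^2d^4)$ for 3-hop paths. The earlier one-round bounds never fell below $n^4$, so on sparse graphs most of the gain needs no shuffler. The rest does: throughout this range of $d$, the shuffle protocols beat every one-round local protocol, by a factor $\tilde\Omega(\sqrt d)$ for 4-cycles and $\tilde\Omega(n)$ for 3-hop paths. Our protocols are unbiased and satisfy pure DP. They attain these bounds in polynomial time, except for 4-cycles with $n^{4/11}<d<n^{1/2}$.

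**Keywords:** Differential privacy; Subgraph counting; Lower bounds

## 1 Introduction

In distributed subgraph counting, every node knows its own neighbors and sends a randomized report to an untrusted analyst. Under local DP the analyst sees who sent each report. Under shuffle DP a trusted party first mixes the messages. A shuffler is an extra component to deploy and to trust, so one would like to know what it contributes.

Fang and Yi [7] give one-round shuffle protocols built on *2-star frequencies*, the numbers of common neighbors of pairs of nodes. For 4-cycles and 3-hop paths, they compare these protocols with randomized response on every pair of nodes, and they note that local lower bounds for small degrees are missing. The comparison has two possible readings: the shuffler may be powerful, or the baseline may be weak. In this paper we divide the gap between these two causes, up to logarithmic factors.

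### 1.1 Our Results

Throughout, $\varepsilon>0$ is a constant, $n$ is large, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$.

**Theorem 1.1.** Let $\ln^7n\le d<n$ and $0\le\delta\le n^{-2\ln n}$. Among one-round $(\varepsilon,\delta)$-edge local DP protocols, the smallest worst-case mean squared error on graphs of maximum degree at most $d$ is
$$\tilde\Theta(n^2d^{5/2}+nd^5)\ \text{ for 4-cycles},\qquad \Theta(n^2d^4)\ \text{ for 3-hop paths}.$$

**Table 1: Mean squared error of one-round protocols**

| Count | Local, randomized response [7] | Local, optimal (this paper) | Shuffle, without sampling [7] |
|---|---|---|---|
| 4-cycles | $O(n^4+nd^5)$ | $\tilde\Theta(n^2d^{5/2}+nd^5)$ | $\tilde O(n^2d^2+nd^4)$ |
| 3-hop paths | $O(n^4+n^2d^4)$ | $\Theta(n^2d^4)$ | $\tilde O(nd^4)$ |

The last column is from Theorems 4.5 and 4.8 of [7], with $\varepsilon<2$ and $\delta=n^{-2\ln n}$. For 4-cycles, the ratio of the last two columns is $\sqrt d$ up to $d=n^{2/5}$, then $d^3/n$ up to $d=\sqrt n$, and $d$ afterwards. For 3-hop paths it is $n$.

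The exponent $5/2$ has a simple source. Without a shuffler, the analyst can learn every 2-star frequency to within about $\sqrt d$. Our protocol subtracts what has been learned. The remainder has squared norm $\tilde O(nd^{5/2})$, and we estimate this norm with a sketch of size $d^{5/4}\times d^{5/4}$. The lower bound hides 4-cycles at the same scale. It attaches nodes to dense groups by bundles of about $\sqrt d$ edges. The analyst knows the groups, but the attached nodes do not.

*Limitations.* For 4-cycles, our polynomial-time analyst has variance $\tilde O(n^2d^{5/2}+nd^5+n^{4/3}d^{13/3})$. The last term matters only when $n^{4/11}<d<n^{1/2}$, where it costs at most a factor $n^{1/15}$. We remove it by exhaustive search. Our 4-cycle protocols use public randomness, which the lower bounds allow. We do not optimize the dependence on $\varepsilon$, and we report no experiments.

### 1.2 Related Work

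Imola et al. [10] introduced shuffle protocols for subgraph counting. In the one-round local model, Eden et al. [6] proved a tight lower bound for triangles in dense graphs, and Suppakitpaisarn et al. [13] did so for cliques. The instance in Section 5.2 adapts the outer-product idea of [6], although we do not use a reconstruction attack.

With interaction, Chen and Peng [4] showed that the optimal squared error for connected four-node patterns is $\tilde\Theta(nd^4)$. Their 4-cycle protocol takes four rounds. The two-round protocol of Guo et al. [8] has squared error $\tilde O(n^2d^3+nd^5)$, as tabulated in [4]. Our polynomial-time protocol matches or improves that bound in one round. Bitansky et al. [2] showed that the shuffle model can simulate any central mechanism. Together with [4], this already separates the two models through a generic construction. However, a lower bound of $nd^4$ cannot separate the protocols of [7] from local DP, and it does not determine the one-round error.

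Our upper bound uses several known ideas: CountSketch [3], noisy sketches for private inner products [11], bilinear sketches for Schatten norms [12], and entrywise matrix sampling [1]. Hillebrand et al. [9] hash adjacency lists to save communication. Correcting a learned prediction is also the plan of [4], where the nodes see the prediction and respond to it. Here they never see it.

## 2 Preliminaries

Let $A$ be the adjacency matrix, $x_u$ the neighbor list of node $u$, and $d_u\le d$ its degree. The 2-star frequencies are the off-diagonal entries of $A^2$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$ for the operator, Frobenius and Schatten-4 norms, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. Note that $\|A\|\le d$. Hidden constants, and constants denoted by $C$, may depend on $\varepsilon$.

### 2.1 Local DP in Graphs

**Definition 2.1.** In a *one-round protocol*, each node $u$ independently sends a message $y_u\sim F_u(x_u)$, and the analyst computes an estimate from the messages. The randomizers $F_u$ may depend on public coins. The protocol satisfies *$(\varepsilon,\delta)$-edge local DP* if, for every value of the coins, every two graphs $G,G'$ differing in one edge, and every event $E$,
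$$\Pr_G[y\in E]\le e^\varepsilon\Pr_{G'}[y\in E]+\delta.$$

In particular, each $F_u$ is $(\varepsilon,\delta)$-DP under the insertion or deletion of a neighbor. Our lower bounds also cover protocols that are private only on graphs of maximum degree at most $d$. Indeed, truncating each list to its first $d$ entries makes each randomizer $(2\varepsilon,(1+e^\varepsilon)\delta)$-DP on all lists.

### 2.2 DP Mechanisms and Tools

We use two standard reports [5], each with budget $\varepsilon/20$.

- A vector of $\ell_1$-sensitivity 1 is released with independent discrete Laplace noise of scale $20/\varepsilon$. The noise is symmetric and has variance $\nu=O(1)$.
- Debiased randomized response on every row releases $\tilde A=A+Z$. The entries of $Z$ are independent, have mean zero, and are bounded by $O(1)$.

**Lemma 2.2 (Matrix Bernstein [14, Theorem 1.6]).** Let $B_l$ be independent mean-zero matrices with dimensions at most $n^2$ and $\|B_l\|\le\beta$. Let $v=\max(\|\sum\mathbb EB_lB_l^T\|,\|\sum\mathbb EB_l^TB_l\|)$. With probability at least $1-n^{-20}$, we have $\|\sum B_l\|=O(\sqrt{v\log n}+\beta\log n)$.

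We also use the Efron–Stein inequality: $\operatorname{Var}f(X)\le\frac12\sum_a\mathbb E(f(X)-f(X^{(a)}))^2$, where $X$ has independent coordinates and $X^{(a)}$ resamples the $a$-th one.

## 3 Main Building Blocks

### 3.1 Noisy Sketches

A *sketch matrix of width $r$* is a public $n\times r$ matrix $S$. Its row $l$ has one nonzero entry, a uniform sign $\sigma_l$ in a uniform column $h(l)$, and all these choices are independent. A *noisy sketch* is $Y=AS+W$, where $W$ is discrete Laplace noise. Node $u$ can compute row $u$ of $AS$, and that row has sensitivity 1.

**Lemma 3.1.** We have $\mathbb ESS^T=I$, and $\operatorname{Var}\langle X,SS^T\rangle\le2\|X\|_F^2/r$ for every fixed $X$. If $d\le r\le n^2$, then $\|AS\|^2=\tilde O(n+d^2)$ with probability at least $1-n^{-20}$.

*Proof.* The difference $\langle X,SS^T\rangle-\operatorname{tr}X$ is the sum over $k<l$ of the uncorrelated mean-zero terms $(X_{kl}+X_{lk})\sigma_k\sigma_l\mathbb I[h(k)=h(l)]$. This gives the first two claims. For the third, write $AS=\sum_l\sigma_l(Ae_l)e_{h(l)}^T$ and apply Lemma 2.2 with $\beta=\sqrt d$ and $v\le\max(d^2,nd/r)$. □

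### 3.2 Predicting the 2-star Frequencies

A *predictor* is a symmetric matrix $P$ with entries in $[0,d]$ and row sums at most $d^2$. Thus $\|P\|\le d^2$ and $\|P\|_F^2\le nd^3$. The matrix $A^2$ is itself a predictor. We call $M=A^2-P$ the *residual*, and we give two ways to make it small.

**Lemma 3.2.** From two noisy sketches of width $d$, the analyst can compute a predictor in polynomial time such that, with probability at least $1-n^{-10}$,
$$\|M\|_F^2=\tilde O(nd^{5/2}),\qquad\|M^2\|_F^2=\tilde O(nd^{13/2}).$$

*Proof.* Let $Y,Y'$ use the same $S$ and independent noise, and let $B=YY'^T$. With probability $1-n^{-11}$, every list has $O(\log n)$ elements in each bucket of $h$, and every noise entry is $O(\log n)$ in absolute value.

Condition on $h$ and on the absolute values of the noise. The products $Y_{ic}Y'_{jc}$, for $c\in[d]$, are then independent and bounded by $O(\log^2n)$, and their means sum to $(A^2)_{ij}$. By Hoeffding's inequality, all entries of $B-A^2$ are at most $\tau=C\sqrt d\log^{5/2}n$ in absolute value, except with probability $n^{-11}$.

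Set $P_{ij}=P_{ji}=\max(B_{ij}-\tau,0)$ for $i\le j$, and output $0$ instead if this is not a predictor. On the good event, $0\le M_{ij}\le\min((A^2)_{ij},2\tau)$. Hence $\|M\|_F^2\le2\tau nd^2$ and $\|M\|\le d^2$. □

**Lemma 3.3.** From randomized response, the analyst can compute a predictor by exhaustive search such that, with probability at least $1-n^{-10}$,
$$\|M\|_F^2=\tilde O(nd^{5/2}),\qquad\|M^2\|_F^2=\tilde O(nd^6).$$

*Proof.* For each $Q\in\{0,\pm1\}^{n\times n}$, let $|Q|$ be its number of nonzero entries, and fix a singular value decomposition with the values in decreasing order. Put $T_{Q,j}=\sum_{a\le j}u_av_a^T$, where $u_a,v_a$ are the singular vectors. Then $\|T_{Q,j}\|_F^2=j$.

At most $(2n^2)^s$ matrices have $|Q|=s$. By Hoeffding's inequality and a union bound, with probability at least $1-n^{-10}$ the choice $X=A$ satisfies
$$|\langle\tilde A-X,T_{Q,j}\rangle|\le C\sqrt{j(|Q|+1)\log n}\quad\text{for all }Q,j.\tag{1}$$
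Let $\hat A$ be any adjacency matrix of maximum degree at most $d$ that satisfies (1), or $0$ if there is none. Output $P=\hat A^2$.

Assume that $A$ satisfies (1). The matrix $R=A-\hat A$ has entries in $\{0,\pm1\}$, with at most $2d$ nonzero entries in each row and column. Let $\lambda\le2d$ be its $j$-th singular value. We claim that
$$j\lambda^4=O(nd^2\log^2n).\tag{2}$$
Let $q=C_1d\log n/\lambda^2$ for a large constant $C_1$. If $q\ge1$, then (2) follows from $j\le n$. Otherwise, form $Q$ by keeping each entry of $R$ independently with probability $q$. Apply Lemma 2.2 with $\beta=1/q$ and $v\le2d/q$, together with Markov's inequality. Some outcome then has
$$\|Q/q-R\|\le\lambda/4\quad\text{and}\quad|Q|\le6qnd.$$
The top $j$ singular values of $Q/q$ are at least $3\lambda/4$, and $T_{Q,j}$ has nuclear norm $j$. Therefore $\langle R,T_{Q,j}\rangle\ge j\lambda/2$. Applying (1) to both $A$ and $\hat A$, and using $qnd\ge1$, gives $j\lambda^2=O(qnd\log n)$. This is (2).

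Summing (2) over $j$ gives $\|R\|_4^4=\tilde O(nd^2)$. Now $M=RA+\hat AR$, and $\|A\|_4^4,\|\hat A\|_4^4\le nd^3$. Hölder's inequality yields
$$\|M\|_F\le2(nd^3)^{1/4}\|R\|_4,\qquad\|M^2\|_F^2=\|M\|_4^4\le(2d)^4\|R\|_4^4.\qquad\square$$

### 3.3 Correcting the Prediction

In this subsection $P$ is fixed and all sketches are fresh. The nodes do not need to know $P$.

**Lemma 3.4.** Let $Y,Y'$ be noisy sketches with the same $S$ of width $d^2$ and independent noise. Then $\langle P,YY'^T\rangle$ is unbiased for $\langle P,A^2\rangle$ and has variance $O(nd^5)$.

*Proof.* The estimate equals
$$\langle APA,SS^T\rangle+\langle PAS,W\rangle+\langle PAS,W'\rangle+\langle P,WW'^T\rangle.$$
The first term has mean $\langle P,A^2\rangle$, and the others have mean zero. The four variances are at most $2\|APA\|_F^2/d^2$, $\nu\|PA\|_F^2$, $\nu\|PA\|_F^2$ and $\nu^2d^2\|P\|_F^2$. Each is $O(d^2\|P\|_F^2)=O(nd^5)$. □

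Next let $S_1,S_2$ be independent sketch matrices of width $r$, where $d\le r\le n^2$. Let $Y_a,Y_a'$ be two noisy sketches that use $S_a$. Define
$$H=Y_1^TY_2-S_1^TPS_2,\qquad H'=Y_1'^TY_2'-S_1^TPS_2.$$

**Lemma 3.5.** The estimate $\langle H,H'\rangle$ is unbiased for $\|M\|_F^2$, and its variance is
$$\tilde O\!\left(\frac{\|M^2\|_F^2}{r}+\frac{\|M\|_F^4}{r^2}+(n+d^2)\big(\|M\|_F^2+nr^2\big)\right).$$

*Proof.* Write $H=D+E$ and $H'=D+E'$, where
$$D=S_1^TMS_2,\qquad E=W_1^TAS_2+S_1^TAW_2+W_1^TW_2.$$
Given $S_1,S_2$, the matrices $E,E'$ are independent and identically distributed with mean zero. So the conditional mean of the estimate is $\|D\|_F^2=\langle S_1S_1^T,MS_2S_2^TM\rangle$, whose expectation is $\|M\|_F^2$. By Lemma 3.1,
$$\operatorname{Var}\|D\|_F^2\le\frac2r\|M^2\|_F^2+\frac2r\,\mathbb E\|MS_2S_2^TM\|_F^2.$$
Applying Lemma 3.1 to each entry of $MS_2S_2^TM$ bounds the last expectation by $\|M^2\|_F^2+2\|M\|_F^4/r$. This gives the first two terms.

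Now condition on $S_1,S_2$. For every fixed $X$,
$$\mathbb E\langle X,E\rangle^2=\nu\|AS_2X^T\|_F^2+\nu\|AS_1X\|_F^2+\nu^2n\|X\|_F^2\le\gamma\|X\|_F^2,$$
where $\gamma=O(n+\|AS_1\|^2+\|AS_2\|^2)$. The conditional variance is therefore
$$2\,\mathbb E\langle D,E\rangle^2+\mathbb E\langle E,E'\rangle^2\le\gamma\big(2\|D\|_F^2+\mathbb E\|E\|_F^2\big).$$
Here $\mathbb E\|E\|_F^2=\nu r(\|AS_1\|_F^2+\|AS_2\|_F^2)+\nu^2nr^2$, which averages to $O(nr^2)$ over $S_1,S_2$. By Lemma 3.1, $\gamma=\tilde O(n+d^2)$ except with probability $2n^{-20}$. The exceptional event is negligible, because $\|S_a\|^2\le n$ bounds the conditional variance by $O(n^5)(\|M\|_F^2+nr^2)$. □

## 4 Subgraph Counting

### 4.1 4-cycle Counting

Let $C_\square$ be the number of 4-cycles. Counting closed walks of length four gives, for every predictor $P$,
$$8C_\square=\|M\|_F^2+2\langle P,A^2\rangle-\|P\|_F^2-\sum_u(2d_u^2-d_u).\tag{3}$$

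#### 4.1.1 Mechanism

Each node sends the following reports simultaneously:

1. its part of the reports of Lemma 3.2 (the *fast* version) or of Lemma 3.3 (the *exhaustive* version);
2. its rows of the two sketches of Lemma 3.4;
3. its rows of the four sketches of Lemma 3.5;
4. two independent noisy degrees $\tilde d_u,\tilde d_u'$.

The analyst computes $P$ from item 1. It then evaluates (3), using the estimates of Lemmas 3.4 and 3.5 and replacing $2d_u^2-d_u$ by $2\tilde d_u\tilde d_u'-\tilde d_u$.

The exhaustive version uses $r=\lceil d^{5/4}\rceil$. The fast version takes the median of $d^{5/4}$, $(d^{13/2}/n)^{1/3}$ and $d^{3/2}$, rounded up.

#### 4.1.2 Analysis

**Theorem 4.1.** Both versions satisfy pure $\varepsilon$-edge local DP on all graphs.

*Proof.* Each node sends at most ten reports of budget $\varepsilon/20$, and an edge affects two nodes. □

**Theorem 4.2.** Both versions are unbiased. For every $1\le d<n$, on graphs of maximum degree at most $d$:

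- the exhaustive version has variance $\tilde O(n^2d^{5/2}+nd^5)$;
- the fast version has variance $\tilde O(n^2d^{5/2}+nd^5+n^{4/3}d^{13/3})$, runs in polynomial time, and sends $\tilde O(d^2)$ bits per node in expectation.

*Proof.* The estimate is unbiased given any $P$, so its variance is the average of the conditional variances. The degree terms contribute $O(nd^2)$. The failure events of Lemmas 3.2 and 3.3 contribute $O(1)$, since $\|M\|_F^2\le4nd^3$ and $\|M\|\le2d^2$ always hold.

Otherwise $\|M\|_F^2=\tilde O(nd^{5/2})$. Since $d^{5/4}\le r=O(d^{3/2})$, Lemmas 3.4 and 3.5 bound the conditional variance by
$$\tilde O\big(nd^5+n^2r^2+\|M^2\|_F^2/r\big).$$
Substituting the two bounds on $\|M^2\|_F^2$ and the two choices of $r$ gives the claimed variances. Every sketch has width $O(d^2)$. □

### 4.2 3-hop Path Counting

As in [7], let $C_\sqcup=\sum_{i,j}A_{ij}(d_i-1)(d_j-1)$. This is twice the number of 3-hop paths plus six times the number of triangles. A graph has at most $nd^2$ triangles, and our hard instances have none. So Theorem 1.1 holds both for $C_\sqcup$ and for the number of paths.

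#### 4.2.1 Mechanism

Each node sends randomized response and two noisy degrees. The analyst outputs $\sum_{i,j}\tilde A_{ij}(\tilde d_i-1)(\tilde d_j'-1)$.

#### 4.2.2 Analysis

**Theorem 4.3.** This protocol satisfies pure $\varepsilon$-edge local DP, is unbiased for $C_\sqcup$, and has variance $O(n^2d^4)$.

*Proof.* Privacy follows from composition, and unbiasedness from independence. Put $a=(\tilde d_i-1)_i$ and $a'=(\tilde d_i'-1)_i$. Given $a,a'$, the estimate has mean $a^TAa'$ and variance $O(\|a\|^2\|a'\|^2)$, which averages to $O(n^2d^4)$. Moreover, $\operatorname{Var}(a^TAa')=O(\|A\,\mathbb Ea\|^2+\|A\|_F^2)=O(nd^4)$. □

## 5 Lower Bounds

### 5.1 Two Lemmas

Fix a protocol. Our bounds on total variation distance hold for each value of the public coins, so we treat the coins as fixed.

**Lemma 5.1.** For every node $u$ and set of nodes $O$, there is a function $\rho_u^O(x,y)\in[0,2e^{\varepsilon|O|}]$ that has mean 1 under $y\sim F_u(x)$ and satisfies
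$$\|\rho_u^O\cdot F_u(x)-F_u(x\cup O)\|_1\le2|O|e^{\varepsilon|O|}\delta.$$
Moreover, $\rho_u^\emptyset=1$.

*Proof.* Cap the likelihood ratio at $e^{\varepsilon|O|}$. By group privacy [5], the lost mass is at most $\min(1,|O|e^{\varepsilon|O|}\delta)$. Add this mass back as a constant. □

We always evaluate $\rho_u^O$ at the actual list and message of $u$. Multiplying by it simulates telling $u$, and nobody else, that the nodes of $O$ are its neighbors.

Put $\lambda_{uv}=\rho_u^{\{v\}}-1$. This variable is bounded, and it has mean zero given the graph and all other messages. We refer to this fact as *averaging over $y_u$*.

**Lemma 5.2.** Consider two distributions ("worlds") of a graph together with side information $z$. Suppose that the two laws of $(z,y)$ are within total variation distance $0.1$. Suppose also that there are $\theta(z)$ and $\Delta>0$ with the following property. In each world, with probability at least $0.9$, the maximum degree is at most $d$ and the count is at least $\theta(z)+\Delta$ (first world) or at most $\theta(z)-\Delta$ (second world). Then the worst-case mean squared error exceeds $\Delta^2/10$.

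*Proof.* Otherwise, by Markov's inequality, comparing the estimate with $\theta(z)$ identifies each world with probability at least $0.8$. This contradicts the distance bound. □

Below, $c>0$ is a sufficiently small constant depending on $\varepsilon$.

### 5.2 Hidden Signs

**Theorem 5.3.** Let $\ln^2n\le d<n$ and $\delta=O(n^{-2})$. The mean squared error is $\Omega(nd^5)$ for 4-cycles and $\Omega(n^2d^4)$ for 3-hop paths.

#### 5.2.1 Construction

Let $w=\lfloor d/6\rfloor$. Form $\lfloor n/(6w)\rfloor$ blocks, each consisting of six sets $I,J,K_+,K_-,L_+,L_-$ of size $w$. Unused nodes are isolated. Let $N=\Theta(n)$ be the total number of $I$-nodes. Each $I$-node and each $J$-node receives an independent uniform sign, and these signs $\sigma$ are the side information.

The *base graph* is built within each block.

- For 4-cycles, join each $i\in I$ to all of $K_{\sigma_i}$ and each $j\in J$ to all of $L_{\sigma_j}$. Also join $K_s$ completely to $L_s$ for each sign $s$. Let $\Gamma$ be the set of $I$–$J$ pairs that lie in a common block.
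- For paths, join each positive $i$ to all of $K_+$ and each positive $j$ to all of $L_+$. Let $\Gamma$ be the set of all $N^2$ $I$–$J$ pairs.

Draw $t=\lfloor c\sqrt{|\Gamma|}\rfloor\le cN$ independent uniform *candidates* from $\Gamma$. In world $s\in\{+,-\}$, a candidate $(i,j)$ is planted as an edge exactly when $\sigma_i\sigma_j=s$. The resulting graph is bipartite, and its maximum degree is at most $2w$ with probability $1-o(1)$.

#### 5.2.2 Analysis

*Proof of Theorem 5.3.* We change the rule of one candidate at a time, conditioning on the other candidates. Consider the experiment that omits the candidate being changed. Up to $O(\delta)$ in $L^1$, the change in the law of $(\sigma,y)$ is represented in this experiment by the density
$$\frac1{|\Gamma|}\sum_{(i,j)\in\Gamma}\sigma_i\sigma_j(\lambda_{ij}+\lambda_{ji}+\lambda_{ij}\lambda_{ji}).$$

The product terms are pairwise orthogonal, by averaging over $y_i$ or $y_j$. The sums $\sigma_i\sum_j\sigma_j\lambda_{ij}$ are orthogonal for different $i$, by averaging over $y_i$.

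Let $t_i$ be the number of other candidates at $i$, so that $\mathbb Et_i^2\le2$. The variables $\lambda_{ij}$ depend on no signs other than those of $i$ and of the partners in these $t_i$ candidates. Hence $\sum_j\sigma_j\lambda_{ij}$ has second moment $O(|\Gamma|/N+t_i^2)$. The terms $\lambda_{ji}$ are symmetric.

The density therefore has mean square $O(1/|\Gamma|)$, on average over the other candidates. The two worlds are at distance $O(t/\sqrt{|\Gamma|}+t\delta)\le0.1$.

Next let $\alpha(i,j)$ be the number of copies of the pattern created by adding the edge $ij$ to the base graph.

- For 4-cycles, $\alpha(i,j)=w^2\,\mathbb I[\sigma_i=\sigma_j]$.
- For paths, $\alpha(i,j)=w^2\,\mathbb I[\sigma_i=\sigma_j=+]+\alpha_i+\alpha_j$, where $\alpha_u\in[0,w^2]$ counts the 2-hop paths starting at $u$.

In both cases, with probability $1-o(1)$ over $\sigma$, the average of $\sigma_i\sigma_j\alpha(i,j)$ over $\Gamma$ is at least $w^2/5$. For paths this uses that the average sign on each side is $o(1)$. Given such a $\sigma$, the sum of $\alpha$ over the planted candidates has standard deviation $O(w^2\sqrt t)$, and its means in the two worlds differ by at least $tw^2/5$.

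With probability at least $1-c^2$, no candidate is repeated. The count then equals the base count, plus this sum, plus the number of copies with two or more planted edges. The base graph has no edge among the $I$- and $J$-nodes, so every such copy contains two adjacent planted edges. There are $O(t)$ adjacent pairs in expectation, and each lies in $O(d)$ copies. These copies thus number $o(tw^2)$ with probability $1-o(1)$.

Lemma 5.2 now applies with $\Delta=tw^2/20$. The resulting bound is $\Omega(|\Gamma|d^4)$, where $|\Gamma|=\Theta(nd)$ for 4-cycles and $|\Gamma|=\Theta(n^2)$ for paths. □

### 5.3 Hidden Groups

**Theorem 5.4.** Let $\ln^7n\le d\le n^{2/5}$ and $\delta=O(n^{-2\ln n})$. The mean squared error for 4-cycles is $\Omega(n^2d^{5/2}/\log^5n)$.

#### 5.3.1 Construction

Set
$$N=\lfloor n/4\rfloor,\quad w=\lfloor d/\ln^2n\rfloor,\quad m=\lfloor N/w\rfloor,\quad p=\frac wN,\quad\eta=\frac1{\sqrt w},\quad\pi=\frac{\sqrt w}{100m}.$$
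Take four disjoint sets $I,K,L,J$ of size $N$. The nodes of $I\cup J$ are *owners*. The *pool* of an owner in $I$ is $K$, and the pool of an owner in $J$ is $L$.

**Groups.** For $g\in[m]$ and $k\in K\cup L$, draw independent bits $z_{gk}\sim\operatorname{Ber}(p)$, and put $\bar z_{gk}=z_{gk}-p$. Let $K_g\subseteq K$ and $L_g\subseteq L$ consist of the nodes with $z_{gk}=1$. Join $K_g$ completely to $L_g$ for every $g$. The array $z$ is the side information.

**Bundles.** For every owner $u$ and group $g$, draw an independent $\beta_{ug}\sim\operatorname{Poisson}(\pi)$. The bundle count $b_{ug}$ starts at $\beta_{ug}$.

**Gadgets.** There are $t=\lfloor cNw^{1/4}\rfloor$ independent gadgets. Each draws a uniform triple $(i,j,g)\in I\times J\times[m]$ and performs a random subset of three actions:

- increment $b_{ig}$;
- increment $b_{jg}$;
- add the edge $ij$.

In world 1 the subset is uniform among those of odd size. In world 0 it is uniform among those of even size.

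**Pool edges.** An owner $u$ is *overloaded* if $\sum_gb_{ug}>\sqrt w/4$. Join $u$ to each node $k$ of its pool independently with probability
$$p_{uk}=p+\eta\sum_gb_{ug}\bar z_{gk},$$
except that $p_{uk}=p$ if $u$ is overloaded. In all cases $p_{uk}\in[0,1/2]$.

A bundle thus gives its owner about $\sqrt w$ edges into one group. Let $\mathcal E_u$ be the event that $\sum_gb_{ug}\le\sqrt w/4-1$. By a Chernoff bound, it fails with probability $n^{-\omega(1)}$, whichever parities the gadgets use.

#### 5.3.2 Analysis

Fix all gadgets but one. The *base experiment* omits the remaining gadget. Let $\beta_J$ denote the variables $\beta_{jg}$ with $j\in J$.

For a triple $(i,j,g)$, define
$$\mathcal D_{ijg}(\psi)=\mathbb E^{11}\psi-\mathbb E^{10}\psi-\mathbb E^{01}\psi+\mathbb E^{00}\psi.$$
The first superscript says whether $b_{ig}$ is incremented. The second says whether $i$ alone is told that $j$ is a neighbor.

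Group privacy would charge $e^{\Theta(\sqrt w)}$ for a bundle. The next lemma shows that the cost is $O(1)$, because the owner does not know the group.

**Lemma 5.5.** The base experiment has random variables $\Xi_{ijg}$ with the following properties.

(a) $\Xi_{ijg}$ is a function of $z$, the bundle counts of $I$, and the lists and messages of $K\cup\{i\}$. In particular, the family $(\Xi_{ijg})$ is independent of $\beta_J$.

(b) Averaging $\Xi_{ijg}$ over $y_i$ gives zero, and $\mathbb E\,\Xi_{ijg}^2=O(1)$.

(c) Let $\psi$ be a function of $z$, $\beta_J$, the lists of $J$, and the messages, with $|\psi|\le f(\beta_J)$. Then
$$|\mathcal D_{ijg}(\psi)-\mathbb E[\Xi_{ijg}\psi]|\le\big(n^{-4}+4\Pr[\neg\mathcal E_i]\big)\,\mathbb Ef(\beta_J).$$

*Proof.* Condition on $\beta_J$ and rescale so that $|\psi|\le1$. We multiply $\psi$ by $\mathbb I[\mathcal E_i]$, evaluated before the increment. This costs at most $4\Pr[\neg\mathcal E_i]$.

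For $\tau\in[0,\eta]$, let $\mathbb E_\tau$ refer to the experiment in which each $p_{ik}$ is replaced by $p^\tau_{ik}=p_{ik}+\tau\bar z_{gk}$. On $\mathcal E_i$ these probabilities lie in $[0,1/2]$, and $\tau=\eta$ corresponds to the increment. Let $\Phi(\tau)$ be the change in $\mathbb E_\tau[\mathbb I[\mathcal E_i]\psi]$ caused by telling $i$ about $j$. We must represent $\Phi(\eta)-\Phi(0)$.

*Derivatives.* Let $s_0=\lceil\ln n\rceil$, and let $e_{ik}$ indicate the edge $ik$. For $O\subseteq K$, define
$$\xi_O^\tau=\mathbb I[\mathcal E_i]\prod_{k\in O}\frac{\bar z_{gk}(1-e_{ik})}{1-p_{ik}^\tau}\cdot\sum_{O'\subseteq O}(-1)^{|O\setminus O'|}\big(\rho_i^{O'\cup\{j\}}-\rho_i^{O'}\big)\prod_{k\in O'}\rho_k^{\{i\}}.$$
Expectations are multilinear in the probabilities $p_{ik}^\tau$. The mixed derivative with respect to the coordinates in $O$ is the alternating sum over the states of the corresponding edges. In $\xi_O^\tau$, the factors $(1-e_{ik})/(1-p^\tau_{ik})$ condition on these edges being absent, and the factors $\rho$ simulate adding those in $O'$. So, for $s\le s_0$,
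$$\frac{\Phi^{(s)}(\tau)}{s!}=\mathbb E_\tau\Big[\psi\sum_{|O|=s}\xi_O^\tau\Big]\pm n^{-6}.\tag{4}$$
Indeed, by Lemma 5.1 the error is at most $N^{s_0}n^{O(1)}\delta\le n^{-6}$.

*Orthogonality.* We claim that distinct sets $O,O''$ give $\mathbb E_\tau[\xi_O^\tau\xi_{O''}^\tau]=0$. By symmetry, assume there is a node $k\in O\setminus O''$. The message $y_k$ enters the product only through $\rho_k^{\{i\}}$, so averaging over $y_k$ replaces this factor by 1. What remains has the form
$$\frac{\bar z_{gk}(1-e_{ik})}{1-p_{ik}^\tau}\cdot\Psi.$$
Here $\Psi$ depends only on the bundle counts, the columns of $z$ other than column $k$, and the lists and messages of $\{i\}\cup(K\setminus\{k\})$.

Column $k$ of $z$ influences these variables only through $e_{ik}$. Averaging over $e_{ik}$ sets it to 0 and cancels the denominator. The factor $\bar z_{gk}$ is then independent of the rest and has mean zero. This proves the claim.

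*Summation.* We have $|\xi_O^\tau|\le C^{|O|+1}\prod_{k\in O}|\bar z_{gk}|$ and $\mathbb E\bar z_{gk}^2\le p$. Since $\eta^2Np=1$, orthogonality gives
$$\mathbb E_\tau\Big(\eta^s\sum_{|O|=s}\xi_O^\tau\Big)^2\le C^{2s+2}\eta^{2s}\binom Nsp^s\le\frac{C^{2s+2}}{s!}.\tag{5}$$
Set
$$\Xi_{ijg}=\sum_{1\le s<s_0}\eta^s\sum_{|O|=s}\xi_O^0.$$
Property (a) holds by construction. Property (b) follows from (5) and from the fact that every $\rho_i$ has mean 1.

Finally, Taylor's theorem writes $\Phi(\eta)-\Phi(0)$ as the terms of orders $1,\dots,s_0-1$ at 0, plus $\eta^{s_0}\Phi^{(s_0)}(\tau)/s_0!$ for some $\tau\in[0,\eta]$. By (4) and (5), this remainder is at most $C^{s_0+1}/\sqrt{s_0!}+n^{-6}\le2n^{-6}$. Applying (4) to the other terms proves (c). □

**Lemma 5.6.** The laws of $(z,y)$ in the two worlds are within total variation distance $0.1$.

*Proof.* We change the parity of one gadget at a time, conditioning on the others. Let $\varphi(z,y)$ satisfy $|\varphi|\le1$. Its expectation changes by one quarter of the mixed difference in the three actions, averaged over $(i,j,g)$.

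Let $\partial_i$ be the difference caused by telling only $i$ about the edge $ij$, and define $\partial_j$ similarly. The difference caused by adding the edge is $\partial_i+\partial_j+\partial_i\partial_j$. We bound the contributions of $\partial_i$ and $\partial_i\partial_j$. The contribution of $\partial_j$ is symmetric to that of $\partial_i$.

Put $\chi_{jg}=\beta_{jg}/\pi-1$. These variables are independent, with mean 0, variance $1/\pi$, and $\mathbb E|\chi_{jg}|\le2$. For a Poisson variable and bounded $f$,
$$\mathbb Ef(\beta_{jg}+1)-\mathbb Ef(\beta_{jg})=\mathbb E[\chi_{jg}f(\beta_{jg})].$$
Hence, for a given triple, the two contributions are $\mathcal D_{ijg}(\chi_{jg}\varphi)$ and $\mathcal D_{ijg}(\chi_{jg}\lambda_{ji}\varphi)+O(\delta)$.

By Lemma 5.5(c), their averages over the triples are $\mathbb E[T_1\varphi]$ and $\mathbb E[T_2\varphi]$, where
$$T_1=\frac1{N^2m}\sum_{i,j,g}\chi_{jg}\Xi_{ijg},\qquad T_2=\frac1{N^2}\sum_{i,j}\lambda_{ji}\cdot\frac1m\sum_g\chi_{jg}\Xi_{ijg}.$$
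The errors are $O(n^{-4})$ on average over the other gadgets.

In $T_1$, terms with different $i$ are orthogonal, by averaging over $y_i$. Terms with different $(j,g)$ are orthogonal because the $\chi$'s are independent of each other and of the $\Xi$'s. Thus $\mathbb ET_1^2=O(1/(N^2m\pi))$.

In $T_2$, terms with different $(i,j)$ are orthogonal, by averaging over $y_i$ or $y_j$. Within one such term, bound $|\lambda_{ji}|$ by a constant and then use orthogonality in $g$. This gives the same bound for $\mathbb ET_2^2$.

Since $m\pi=\sqrt w/100$, each gadget changes the law by $O(1/(Nw^{1/4}))$. The total change is $O(c)\le0.1$. □

Call $z$ *typical* if all sets $K_g,L_g$ have sizes in $[w/2,2w]$ and every pool node lies in at most $\ln n$ groups. This holds with probability $1-o(1)$.

**Lemma 5.7.** Fix a typical $z$. In each world, the maximum degree is at most $d$ with probability $1-o(1)$, and $\operatorname{Var}C_\square=\tilde O(Nw^{9/2})$. The mean of $C_\square$ in world 1 exceeds its mean in world 0 by at least $tw/25$.

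*Proof.* *Degrees.* By Chernoff bounds, the following statements hold with probability $1-n^{-\omega(1)}$:

- no owner is overloaded;
- every $b_{ug}$ is at most $\ln n$;
- $\sum_ub_{ug}=O(w^{3/2})$ for every $g$;
- every owner lies in $O(\sqrt w)$ gadgets.

Given these, every expected degree is $O(w\ln n)$, and every $p_{uk}$ is $\tilde O(\eta)$. Apply Chernoff bounds again. With probability $1-n^{-\omega(1)}$, all degrees are at most $d$, and each owner has $\tilde O(\eta d)=\tilde O(\sqrt w)$ common neighbors with any other node. Call such a graph *good*. In a good graph, each edge at an owner lies in at most $\Lambda=\tilde O(w^{3/2})$ 4-cycles.

*Variance.* Generate each pool edge by comparing $p_{uk}$ with an independent uniform threshold. We apply the Efron–Stein inequality to the thresholds, the $\beta_{ug}$, and the gadgets. Given $z$, only edges at owners are random. So the counts of two good graphs differ by at most $\Lambda$ times the number of changed edges. Outcomes that are not good, or that have an overloaded owner, contribute $o(1)$ in total.

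Resampling a threshold changes one edge with probability at most $2\,\mathbb Ep_{uk}$, and these probabilities sum to $O(Nw)$. Changing $b_{ug}$ by $a$ changes pool edges independently, and their expected number is at most $|a|\eta\sum_k|\bar z_{gk}|\le3|a|\sqrt w$. The second moment of the number of changed edges is therefore $O(\pi w)$ for each $\beta_{ug}$, and $O(w)$ for each gadget. Altogether,
$$\operatorname{Var}C_\square=O\big(\Lambda^2(Nw+Nm\pi w+tw)\big)=\tilde O(Nw^{9/2}).$$

*Means.* Change the parity of one gadget $(i,j,g)$. The mean changes by one quarter of the mixed difference in its three actions. Overloading has a negligible effect. The edge $ij$ is already present with probability at most $t/N^2=o(1)$, and in that case the difference is zero.

Otherwise, a 4-cycle contributes only if it contains $ij$, an edge from $i$ to $K$, and an edge from $j$ to $L$. The expected number of such cycles is $\sum_{k\in K,\,l\in L}p_{ik}A_{kl}p_{jl}$. Its mixed difference in the two increments is
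$$\eta^2\sum_{k\in K,\,l\in L}\bar z_{gk}A_{kl}\bar z_{gl}\ \ge\ \eta^2\Big(|K_g||L_g|-p\,(|K_g|+|L_g|)\cdot2w\ln n\Big)\ \ge\ \frac w5.$$
Summing over the $t$ gadgets completes the proof. □

*Proof of Theorem 5.4.* The gap $tw/25$ has square $\Omega(N^2w^{5/2})$. Since $w\le n^{2/5}$, the variance in Lemma 5.7 is of smaller order. Let $\theta(z)$ be the midpoint of the two conditional means, and let $\Delta=tw/100$. Chebyshev's inequality and Lemma 5.6 verify the hypotheses of Lemma 5.2. □

*Proof of Theorem 1.1.* The upper bounds are Theorems 4.1–4.3. The lower bounds are Theorems 5.3 and 5.4, together with the fact that $nd^5\ge n^2d^{5/2}$ when $d\ge n^{2/5}$. □

## 6 Future Work

For $n^{4/11}<d<n^{1/2}$, we do not know whether a polynomial-time analyst can reach the optimal 4-cycle error. It would suffice to compute the predictor of Lemma 3.3 efficiently, or any predictor with the same guarantees. It is also open whether Theorem 5.4 holds for polynomially small $\delta$. Finally, the exponent $5/2$ comes from structure that the analyst knows and the nodes do not. We would like to know which exponents this effect produces for longer cycles and for the 4-clique.

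## References

[1] D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *Journal of the ACM* 54(2), 2007.

[2] N. Bitansky, S. Erabelli, R. Garg, and Y. Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. Cryptology ePrint 2025/1442.

[3] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[4] X. Chen and P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038.

[5] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9, 2014.

[6] T. Eden, Q. C. Liu, S. Raskhodnikova, and A. Smith. Triangle counting with local edge differential privacy. arXiv:2305.02263.

[7] J. Fang and K. Yi. Counting subgraphs under shuffle differential privacy. *CCS*, 2025.

[8] J. Guo et al. Locally private subgraph counting via noisy adjacency matrix and differential privacy on randomized data. arXiv:2507.06508.

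[9] Q. Hillebrand, V. Suppakitpaisarn, and T. Shibuya. Communication cost reduction for subgraph counting under local differential privacy via hash functions. arXiv:2312.07055.

[10] J. Imola, T. Murakami, and K. Chaudhuri. Differentially private triangle and 4-cycle counting in the shuffle model. *CCS*, 2022.

[11] K. Kenthapadi, A. Korolova, I. Mironov, and N. Mishra. Privacy via the Johnson–Lindenstrauss transform. *Journal of Privacy and Confidentiality* 5(1), 2013.

[12] Y. Li, H. L. Nguyen, and D. P. Woodruff. On sketching matrix norms and the top singular vector. *SODA*, 2014.

[13] V. Suppakitpaisarn, D. Ponnoprat, N. Hirankarn, and Q. Hillebrand. Counting graphlets of size $k$ under local differential privacy. *AISTATS*, 2025.

[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 2012.
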